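# Probabilities of Causation: Sharp Limits on Transport from Misaligned Subpopulation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Li bounded probabilities of causation (PoCs) from subpopulation data and found that data from one subpopulation do not tighten the bounds for another. Their experimental and observational studies divide the population in the same way. We show that bounds can transport, without structural assumptions, when the studies use different partitions whose intersections, or cells, have known sizes. Let $r$ count the independent cycles in the overlap pattern of the reported strata. For binary treatment and outcome, releasing one missing table on a stratum $c$ moves each PNS bound for a disjoint subpopulation $c'$ by at most $m2^rP(c)/P(c')$, provided that $c'$ consists of $m$ cells without experimental data. For every $m$ and $r$, we construct an example that attains this limit exactly and collapses $[0,1]$ to a point. For multi-valued variables, the base $2$ becomes $|\mathcal X|(|\mathcal Y|-1)$. A version of the limit with a larger constant holds for targets with experimental data.

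## 1 Introduction

A trial can show that a treatment helps on average without showing how many people owe their recovery to it. The latter question is the subject of probabilities of causation (PoCs), which include the probability of necessity (PN), of sufficiency (PS), and of necessity and sufficiency (PNS) [Pearl, 1999]. Data usually confine a PoC only to an interval. Tian and Pearl [2000] found the tight intervals when experimental and observational distributions are both known.

Xie and Li [2026a] treated incomplete data. They split a population into $c$ and $c'$, removed some or all of the data on $c'$, and bounded PNS, PN, PS, and the effect of treatment on the treated (ETT). They found that the data on $c$ contribute nothing to the bounds for $c'$, and they proposed structural assumptions as a route to transport.

We show that there is another route. Separate studies often group their subjects differently, and this mismatch alone can carry information between distant subpopulations. We determine how much it can carry in the worst case, assuming exact tables and known sizes for the intersections, or cells, of the two groupings.

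The answer depends on the number $r$ of independent cycles in the overlap pattern, and on $d=|\mathcal X|(|\mathcal Y|-1)$, which equals $2$ in the binary case.

- **An exact limit.** Suppose $c'$ consists of $m$ cells without experimental data. One new table on a disjoint stratum $c$ moves each tight bound for $c'$ by at most $md^rP(c)/P(c')$ (Theorem 3.3).
- **A matching construction.** For all $m$, $r$, and ranges of $X$ and $Y$, there is an example with $P(c')=md^rP(c)$ in which the new table takes the PNS of $c'$ from $[0,1]$ to a point (Theorem 3.4).
- **General targets.** If $c'$ has experimental data, let $m$ count the cells in the experimental strata that meet it. Even full counterfactual knowledge of $c$ then exceeds the same limit by at most a constant factor depending on the ranges (Theorem 3.5). ETT, PN, and PS can also collapse from $[0,1]$ to a point (Theorem 3.6).

### 1.1 Motivating Example

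Suppose a vaccine trial reports its results by age band, while a registry reports vaccination and illness by different age bands. A census gives the number of people of each age. The registry table for the oldest band arrives late. Can it tell us anything about youths?

The trial determines how many people in each of its bands would fall ill if vaccinated. The late table may locate all such people in the older part of a trial band. The younger part then contains no vaccinated cases. This part also belongs to the next registry band, whose vaccinated cases must therefore be younger still. They may in turn account for the whole count of another trial band, and the argument repeats.

Neither study supports this chain of deductions alone. If the studies use different covariates, such as clinic and district, the chain can also return to a group it has already visited. We show that each such cycle can double the number of people reached, and that this rate is optimal.

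## 2 Preliminaries and Related Work

We work with Structural Causal Models (SCMs) [Pearl, 2009] and abbreviate $Y_x=y$ to $y_x$. The treatment $X$ and outcome $Y$ have finite ranges $\mathcal X$ and $\mathcal Y$, containing distinct values $x,x'$ and $y,y'$. A *category* is a pair $s\in\mathcal X\times\mathcal Y$, and a *row* is the set of categories with a given treatment. Put

$$n=|\mathcal X|,\qquad q=n|\mathcal Y|,\qquad d=q-n .$$

**Definition 2.1 (Subpopulation PoCs).** As in Xie and Li [2026a],

$$
\begin{aligned}
c'\text{-PNS}&=P(y_x,y'_{x'}\mid c'), & c'\text{-ETT}&=P(y_x\mid x',c'),\\
c'\text{-PN}&=P(y'_{x'}\mid x,y,c'), & c'\text{-PS}&=P(y_x\mid x',y',c').
\end{aligned}
$$

More generally, a *counterfactual event* $Q$ is any event determined by $X$ and the potential outcomes.

**Definition 2.2 (Misaligned data).** Let $A$ and $B$ be finite covariates that are not descendants of $X$. Their values $a$ and $b$ are the *experimental* and *observational strata*. A *cell* is an intersection $e=a\cap b$ of positive probability. All cell sizes $w_e=P(e)$ are known. Some strata are *reported*, meaning that we know their tables

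$$E_a(\tilde x,\tilde y)=P(Y_{\tilde x}=\tilde y,\,a)\qquad\text{or}\qquad O_b(\tilde x,\tilde y)=P(\tilde x,\tilde y,b).$$

**Definition 2.3 (Overlap graph).** A cell is *inner* if both of its strata are reported. The graph $\Gamma$ has the reported strata as vertices and the inner cells as edges. Its *cycle rank* $r$ is the number of edges outside a spanning forest.

A *model* is a joint distribution of the cell, $X$, and the potential outcomes. Every model comes from an SCM, with this vector as its exogenous variable. *Tight bounds* are the extrema over all models that match the data. We impose no further causal structure and do not consider sampling error. When new data are released, $r$ refers to the graph before the release.

Xie and Li [2026a] take $A=B$, so $\Gamma$ has no two adjacent edges. Aligned strata also underlie the covariate bounds of Mueller et al. [2022]. Shu and Li [2026] give sharp multi-valued bounds for a single population, and Sani and Mastakouri [2023] tighten bounds using a study of another treatment.

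Closer to our setting, Xie and Li [2026b] formulate a linear program for tables on separate covariates and show by simulation that combining them helps. Li et al. [2022] compute bounds on mean outcomes from overlapping subgroup reports. Inference about cells from pooled tables is the subject of ecological inference [Duncan and Davis, 1953, Cross and Manski, 2002]. We know of no earlier result that determines how far one subpopulation's data can move another's PoC bounds under misalignment.

We borrow two ideas from optimization. The first is to control sensitivity through subdeterminants [Cook et al., 1986]. The second is to build large coefficients by repeated doubling, as in the universality theorems for two-commodity flows [Itai, 1978] and three-way tables [De Loera and Onn, 2006]. Exponential sensitivity is thus familiar in related programs. Our contribution is to produce it from the consistency rule and to find its exact rate.

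## 3 Main Results

We first reduce the problem to a linear program and then state the results according to the data available for $c'$. All proofs are in Appendix A.

### 3.1 Linear Programming Formulation

The unknowns are the cell tables $o_e(\tilde x,\tilde y)=P(\tilde x,\tilde y,e)\ge0$. They satisfy

$$
\sum_s o_e(s)=w_e,\qquad \sum_{e\subseteq b}o_e=O_b,\qquad \sum_{e\subseteq a}o_e\le E_a
\tag{1}
$$

for all cells $e$ and all reported $a,b$. The last constraint is the consistency rule: anyone observed in category $(\tilde x,\tilde y)$ has $Y_{\tilde x}=\tilde y$. We call the entries of $E_a$ *capacities*.

**Lemma 3.1.** *Suppose each row of each reported $E_a$ sums to the mass of $a$. The total mass need not be one. Then every nonnegative solution of Equation 1 comes from a model matching the data. In unreported experimental strata, the unobserved potential outcomes may be assigned arbitrarily.*

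Consider minimizing $\sum_e\langle g_e,o_e\rangle$ subject to Equation 1. The dual program maximizes

$$D=\sum_e\lambda_ew_e+\sum_b\langle\varphi_b,O_b\rangle-\sum_a\langle\psi_a,E_a\rangle$$

subject to $\psi\ge0$ and

$$\lambda_e+\varphi_b(s)-\psi_a(s)\le g_e(s)\qquad(e=a\cap b). \tag{2}$$

The vectors $\varphi_b,\psi_a$ are zero for unreported strata. Category $s$ is *active* in $e$ if Equation 2 holds with equality. The *spread* of a vector is its largest entry minus its smallest.

**Lemma 3.2.** *Suppose Equation 1 is feasible, with zero cell sizes allowed, and each row of each reported $E_a$ sums to at least $\sum_{e\subseteq a}w_e$. Let $0\le g\le1$ vanish outside a set $U$ of cells, of which $m_1$ are not inner and $m_2$ are inner. Then there is an optimal dual solution in which every cell has an active category, every $\psi_a$ has minimum zero, and every $\varphi_b$ and $\psi_a$ has spread at most*

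$$(m_1+qm_2)\,d^r.$$

A direct determinant expansion would give base $q$. Two observations reduce it. An optimal $\psi_a$ needs only $d+1$ distinct values, and a cell that is active at the largest of them contributes no multiplicative factor.

### 3.2 Without Experimental Data for $c'$

**Theorem 3.3.** *Given misaligned data with cycle rank $r$, let $c$ be an unreported stratum of either kind. Let $c'$ be a union of $m$ cells outside $c$, none of which lies in a reported experimental stratum. Then, for every counterfactual event $Q$, releasing the table of $c$ moves each tight bound on $P(Q\mid c')$ by at most*

$$m\,d^r\,\frac{P(c)}{P(c')}. \tag{3}$$

**Theorem 3.4.** *Given any ranges $\mathcal X,\mathcal Y$, any $r\ge0$ and $m\ge1$, and either kind of table, there is an instance of Theorem 3.3 with*

$$P(c')=m\,d^r\,P(c)$$

*in which the tight bounds on $c'$-PNS are $[0,1]$ before the release and $[0,0]$ after it. Hence Equation 3 is attained.*

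If both studies use intervals of one variable, as in Section 1.1, then $r=0$ and the factor is $m$. Our construction for $r=0$ has this interval form.

Transport requires a chain of cells from $c$ to $c'$ in which consecutive cells share a reported stratum. Without one, the program separates into independent parts. This accounts for the negative result of Xie and Li [2026a].

The construction has zero entries in its tables, but positive tables come arbitrarily close. Mix the true model with a sufficiently small amount of a full-support model having the same cell sizes. The value of a bounded linear program is continuous on its set of feasible right-hand sides, so the PNS bounds change as little as desired.

### 3.3 With Experimental Data for $c'$

We next allow any union of cells as the target, and we let $c$ reveal more than any study could.

**Theorem 3.5.** *Given misaligned data with cycle rank $r$, let $c'$ be a union of cells. Suppose the experimental strata that meet $c'$ contain $m$ cells in total. Let $c$ be any subpopulation, and reveal $P(c)$ together with the joint distribution in $c$ of the cell, $X$, and all potential outcomes. Then, for every counterfactual event $Q$, each tight bound on $P(Q\mid c')$ moves by at most*

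$$\beta\,m\,d^r\,\frac{P(c)}{P(c')},\qquad \beta=2q(n+1)+n+2 .$$

In the binary case $\beta=28$. We have not optimized this constant, but Theorem 3.4 shows that the dependence on $m$ and $r$ is optimal. Amplification also occurs for the PoCs that condition on observed events.

**Theorem 3.6.** *Given any ranges and any $r\ge0$, there are data with cycle rank $r$, an unreported observational stratum $c$, and a disjoint cell $c'$ with $P(c')=d^rP(c)$ such that the following hold. The distribution $P(X,Y\mid c')$ is known. The tight bounds on $c'$-PNS, $c'$-ETT, and $c'$-PS are all $[0,1]$ before the table of $c$ is released, and all $[1,1]$ afterward.*

Exchanging $x$ with $x'$ and $y$ with $y'$ gives such an example for $c'$-PN.

### 3.4 Overall PNS and Closed Forms

With aligned strata, a new table moves the bounds on the overall PNS by at most the size of its stratum. Misalignment removes this restriction.

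**Corollary 3.7.** *For binary $X,Y$ and all $r\ge0$, $m\ge1$, there are data with cycle rank $r$ and $O(r+m)$ strata in which releasing one observational table, on a stratum with $P(c)<1/(m2^r)$, lowers the tight upper bound on the overall PNS by more than $1/23$.*

The PNS formulas of Tian and Pearl [2000] and Xie and Li [2026a] add and subtract probabilities with coefficients $\pm1$. Coefficients this small cannot suffice in general.

**Corollary 3.8.** *Fix the strata and cell sizes of the observational version of Theorem 3.4, with $c$ reported. Suppose the tight upper bound on $P(y_x,y'_{x'},c')$ is written as a minimum of finitely many affine functions of the table entries. Then some coefficient has absolute value at least $md^r/2$.*

## 4 Example

We illustrate one doubling in a population of 12,000, with all counts in thousands. Let $x$ mean vaccinated and $y$ mean healthy. Table 1 lists the cells.

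**Table 1:** The cells, and their observed categories in two models that match the reports.

| Cell | Size | Trial stratum | Registry stratum | Model I | Model II |
|---|---|---|---|---|---|
| $c$ | 1 | $a_1$ | $b_1$ | $xy$ | $xy'$ |
| $e_1$ | 1 | $a_2$ | $b_1$ | $xy'$ | $x'y'$ |
| $e_2$ | 1 | $a_2$ | $b_2$ | $xy$ | $xy'$ |
| $e_3$ | 1 | $a_3$ | $b_2$ | $xy'$ | $xy$ |
| $e_4$ | 1 | $a_3$ | $b_3$ | $xy$ | $xy'$ |
| $e_5$ | 1 | $a_4$ | $b_3$ | $xy'$ | $x'y'$ |
| $e_6$ | 1 | $a_5$ | $b_3$ | $x'y'$ | $xy$ |
| $e_7$ | 1 | $a_5$ | $b_1$ | $xy$ | $x'y'$ |
| $c'$ | 2 | $a_6$ | $b_1$ | $x'y'$ | $xy$ |
| $e_8$ | 2 | $a_6$ | $b_4$ | $xy$ | $x'y'$ |

For $a_2,\dots,a_6$, the trial gives the numbers who would fall ill with and without the vaccine as $(1,1)$, $(1,0)$, $(1,1)$, $(0,1)$, and $(0,2)$. For $b_1,b_2,b_3$, the registry gives the counts of $(xy,xy',x'y')$ as $(2,1,2)$, $(1,1,0)$, and $(1,1,1)$. The tables of $a_1$ and $b_4$ are missing, and $r=1$.

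Everyone in $a_6$ would stay healthy if vaccinated. In Model I, everyone in $c'$ is ill and unvaccinated, so $c'$-PNS $=1$. In Model II, $e_8$ contains all members of $a_6$ who would fall ill without the vaccine, so $c'$-PNS $=0$. The bounds are therefore $[0,1]$.

Now the trial reports that nobody in $c$ falls ill in either arm. The vaccinated cases of $b_1$ must then fill $e_1$. This leaves none for $e_2$, so those of $b_2$ fill $e_3$. In the same way, those of $b_3$ fill $e_5$.

The unvaccinated cases of $b_3$ can now only be in $e_6$, which leaves none for $e_7$. Since $e_1$ is already full, the 2,000 unvaccinated cases of $b_1$ are exactly the members of $c'$. Thus $c'$-PNS $=1$. Learning that the vaccine does nothing for 1,000 people has shown that it would protect each of 2,000 others.

## 5 Conclusion

PoC bounds can transport between disjoint subpopulations without structural assumptions when the studies are misaligned and the cell sizes are known. For one new table and a target of $m$ cells without experimental data, the largest possible amplification is exactly $md^r$. For general targets, we determined it up to a factor depending only on the ranges of $X$ and $Y$.

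These are worst-case results for exact tables. We make no claim about the size of the effect in typical data. Natural next questions are the best constant in Theorem 3.5, the largest amplification on a prescribed graph, and the effect of sampling error.

## A Technical Appendix

### A.1 Proof of Lemma 3.1

Distribute cells and categories according to $o$, and set $Y_X=Y$. Fix a reported $a$ and a treatment $\tilde x$. The numbers

$$E_a(\tilde x,\tilde y)-\sum_{e\subseteq a}o_e(\tilde x,\tilde y),\qquad\tilde y\in\mathcal Y,$$

are nonnegative and sum to the mass of the units in $a$ with $X\ne\tilde x$. Assign $Y_{\tilde x}$ to those units in these proportions, independently for different $\tilde x$. This reproduces $E_a$. No data constrain the remaining potential outcomes. ∎

### A.2 Proof of Lemma 3.2

Put $\gamma_e=1$ for $e\in U$ and $\gamma_e=0$ otherwise. To *shift* a reported stratum is to add a constant to its dual vector and adjust $\lambda_e$ on its cells so that the left sides of Equation 2 are unchanged. Shifts preserve spreads and active categories.

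**Step 1: Choosing the solution.** Start from an optimal dual solution. If a row of $\psi_a$ has minimum $\theta$, subtract $\theta$ from that row and from $\lambda_e$ for all $e\subseteq a$. Feasibility is preserved, and the assumption on row sums ensures that $D$ does not decrease. We may therefore assume that every row of every $\psi_a$ contains a zero. Shifting an observational stratum preserves $D$, so we may also assume $\varphi_b(s^\circ)=0$ for a fixed category $s^\circ$.

Add these zero conditions to the dual constraints. The resulting polyhedron contains no line. Indeed, along a line $\psi$ and all left sides of Equation 2 would be constant. Taking $s=s^\circ$ makes $\lambda$ constant, and then $\varphi$ is constant. Hence the optimum is attained at a vertex, which we now fix. Every cell has an active category, since otherwise $\lambda_e$ could move in both directions.

Divide the categories of each reported $a$ into *blocks*: the zero set of $\psi_a$, and one singleton for each other category. There are at most $q-n+1=d+1$ blocks. The blocks of a reported $b$ are all singletons. The vertex has the following property.

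> (R) Suppose $\psi'$ is constant on blocks and $\lambda'_e+\varphi'_b(s)-\psi'_a(s)=0$ for all active $(e,s)$. Then each $\varphi'_b$ and each $\psi'_a$ is a constant vector.

To see this, shift the primed vectors so that $\psi'_a$ vanishes on the zero block and $\varphi'_b(s^\circ)=0$. The result is a direction that preserves every constraint holding with equality at the vertex, so it is zero.

**Step 2: Anchored cells.** Call an inner cell $e=a\cap b$ *anchored* if some active category maximizes $\psi_a$. For such a cell,

$$0\le\lambda_e+\max\varphi_b-\max\psi_a\le\gamma_e. \tag{4}$$

The left inequality follows from equality in Equation 2 at that category. The right follows from Equation 2 at a maximizer of $\varphi_b$. If an inner cell is not anchored, its active categories meet at most $d$ blocks of $a$.

Let $F$ be the set of anchored cells. Extend a spanning forest of $F$ to a spanning forest $T$ of $\Gamma$. Let $N$ be the set of inner cells outside $T\cup F$, so $|N|\le r$.

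It remains only to bound the spreads, so we may now shift without keeping $\psi\ge0$. First give every vector maximum zero. Equation 4 then gives $\lambda_e\in[0,\gamma_e]$ on $F$. After the components of $F$ are contracted, $T\setminus F$ is a forest. We can therefore shift whole components of $F$, counting isolated vertices as components, to make $\lambda_e=0$ on $T\setminus F$. This leaves $\lambda$ unchanged on $F$.

**Step 3: A linear system.** Take as unknowns the values of $\varphi,\psi$ on the blocks, together with $\lambda_e$ for $e\in N$. They satisfy three families of equations.

1. For $e\in T\cup F$ and active $s$, we have $\psi_a(s)-\varphi_b(s)=\lambda_e-g_e(s)$. The right side is treated as a constant.
2. For $e\in N$ and active $s$, we have $\psi_a(s)-\varphi_b(s)-\lambda_e=-g_e(s)$.
3. If $e$ lies in exactly one reported stratum, with vector $\pi$, sort its active categories by $g_e$. For consecutive $s,s'$, we have $\pi(s')-\pi(s)=\pm(g_e(s')-g_e(s))$.

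The absolute right sides sum to at most $q\gamma_e$ for an inner cell. For any other cell they telescope to at most $\gamma_e$. Their total is at most $m_1+qm_2$.

In each component of $\Gamma$, choose any block. Shift the whole component to give that block value zero, which leaves the system unchanged, and delete the block's column. The remaining matrix $M$ has full column rank. Indeed, a homogeneous solution extends to a vector as in (R), with $\lambda'=0$ on $T\cup F$. It is therefore constant on each stratum. The first family makes it constant on each component, and hence zero. The second family then gives $\lambda'=0$ on $N$.

**Step 4: The minors of $M$.** For $e\in N$ and a block $v$ of its experimental stratum, let $I_{e,v}$ be the indicator column of the equations $(e,s)$ with $s\in v$. By Step 2, the column of $\lambda_e$ is minus a sum of at most $d$ such columns. By multilinearity, any minor of $M$ is a signed sum of at most $d^r$ determinants in which each $\lambda_e$ column is replaced by one $I_{e,v}$.

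In each of these determinants, subtract every chosen $I_{e,v}$ from the column of $v$, if that column is present. Every row now has at most one $+1$, at most one $-1$, and no other nonzero entry. The matrix is thus a submatrix of the incidence matrix of a directed graph, and its determinant is $0$ or $\pm1$. So every minor of $M$ has absolute value at most $d^r$.

Choose rows of $M$ that form a nonsingular square matrix. Its determinant is a nonzero integer. By Cramer's rule, every unknown has absolute value at most $(m_1+qm_2)d^r$. Since the block set to zero was arbitrary, this bounds every spread. ∎

### A.3 Proof of Theorem 3.3

For $e\subseteq c'$, let $g_e(s)=1$ if being observed in category $s$ logically implies $Q$. Set all other entries of $g$ to zero. By Lemma 3.1, the tight lower bound on $P(Q,c')$ is the minimum of $\langle g,o\rangle$, both before and after the release. Call these minima $V_0\le V_1$.

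Let $o^*$ be the true cell tables. Form a *residual program* from the program before the release as follows. For each $e\subseteq c$, set $w_e=0$ and subtract $o_e^*$ from the reported table containing $e$, if there is one. This program is feasible and meets the row-sum assumption of Lemma 3.2. Let $V$ be its value.

Adding $o^*$ on $c$ to a residual solution gives a solution that is feasible after the release and has the same cost. Hence $V_1\le V$.

Take the residual dual solution from Lemma 3.2. No cell of $c'$ is inner, so all spreads are at most $md^r$. Dual feasibility does not depend on the data. Weak duality for the original program therefore gives

$$V_0\ge V+\sum_{e\subseteq c}\sum_s o_e^*(s)\,\big[\lambda_e+\varphi_b(s)-\psi_a(s)\big].$$

For $e\subseteq c$, the bracket is zero at an active category, and at least one of $\varphi_b,\psi_a$ is the zero vector. Each bracket is thus at least $-md^r$. It follows that $V_1-V_0\le md^rP(c)$.

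Divide by $P(c')$ to obtain the claim for the lower bound. For the upper bound, apply this to the complement of $Q$. ∎

### A.4 Proof of Theorem 3.4

We use unnormalized masses and divide by the total at the end.

Call a category *marked* if its outcome is not $y$. Number the marked categories $1,\dots,d$ so that $1=(x,y')$, $d=(x',y')$, and consecutive categories have different treatments. Cycling through the treatments from $x$ to $x'$ gives such a numbering. Let $0$ denote $(x,y)$. Write $u_k$ for the unit vector of category $k$, put $u_J=\sum_{k\in J}u_k$, and let $[k]=\{1,\dots,k\}$.

We construct two solutions of Equation 1 at once and describe each cell by its pair of tables $(o^{\rm I}\mid o^{\rm II})$.

**Experimental strata.** There are three types, each with a weight $t$.

| Type | Cells | Marked capacities |
|---|---|---|
| *Link* carrying $J\subseteq[d]$, of size $j\ge1$ | tail $(tu_J\mid jtu_0)$; head $(jtu_0\mid tu_J)$ | $tu_J$ |
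| *Converter*, carrying $[d-1]$ | tail $(tu_{[d-1]}\mid(d-1)tu_d)$; head $((d-1)tu_0\mid tu_{[d-1]})$ | $tu_{[d-1]}+(d-1)tu_d$ |
| *Switch* $k\to l$, for $k,l$ in different rows | one cell $(tu_k\mid tu_l)$ | $t(u_k+u_l)$ |

The unmarked capacity in each row is chosen so that the row sums to the mass of the stratum. It is nonnegative for all three types. The capacity of category $0$ is at least $jt$ in a link. It is at least $(d-1)t$ in a converter, because $0$ and $d$ lie in different rows. Hence both solutions respect all capacities.

**Observational strata.** A *turn* $k\to l$ is one observational stratum. It contains the head of an input link carrying $\{k\}$, a switch $k\to l$, and the tail of an output link carrying $\{l\}$, all of weight $t$. Its table is $t(u_0+u_k+u_l)$ under both solutions.

A *ring* has an input link of weight $t$ carrying $\{1\}$ and an output link of weight $dt$ carrying $\{d\}$. Its internal parts have weight $t$. They are a converter $L_*$, links $L_k$ carrying $[d]\setminus\{k\}$ for $k\in[d]$, and $d-1$ switches. They are grouped into observational strata as follows.

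| Stratum | Incoming head | Outgoing tail | Side cells | Table under both solutions |
|---|---|---|---|---|
| $R_0$ | $L_1$ | $L_*$ | input head, output tail | $t(du_0+u_{[d-1]}+du_d)$ |
| $R_d$ | $L_*$ | $L_d$ | none | $t((d-1)u_0+u_{[d-1]})$ |
| $R_k$, $1\le k<d$ | $L_{k+1}$ | $L_k$ | switch $k\to k+1$ | $t((d-1)u_0+u_{[d]})$ |

A ring contains exactly one cycle, which visits $R_0,R_d,R_{d-1},\dots,R_1,R_0$ in that order.

Call an input or output link *clear* if its head has no marked mass.

**Claim.** *In any solution of Equation 1, if the input of a turn or ring is clear, then its output tail agrees with $o^{\rm I}$ and its output is clear. The switch of a turn then also agrees with $o^{\rm I}$, even if its experimental table is unreported.*

*Proof.* We repeatedly use the fact that a tail holding the full capacity of a category leaves none of it for the head.

In a turn, neither the input head nor the output tail contains $k$. So the switch is filled by $k$. All of $l$ must then be in the output tail, and the output is clear.

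In a ring, we prove by induction on $k=1,\dots,d-1$ that every internal tail carrying $k$ contains mass $t$ of it, and that the switch $k\to k+1$ is filled by $k$. Every $R_j$ contains mass $t$ of category $k$.

Start at $R_{k-1}$, whose incoming link does not carry $k$. Its side cells contain no $k$. For $k=1$, this holds because the input is clear and the output carries only $d$. For $k>1$, the switch is filled by $k-1$, by induction. Hence the outgoing tail contains mass $t$ of $k$, and the next head contains none.

The same deduction applies at each following stratum until $R_k$ is reached. Along the way, the switches have no capacity for $k$, and the side cells of $R_0$ contain none. At $R_k$ the outgoing link does not carry $k$, so $k$ fills the switch. This completes the induction.

In particular, the tail of $L_*$ is filled by categories $1,\dots,d-1$, and the switch at $R_{d-1}$ is filled by $d-1$. Apply the same deduction to category $d$ along $R_{d-1},\dots,R_1$. It shows that the head of $L_1$ contains no $d$. At $R_0$, the input head and the tail of $L_*$ contain no $d$ either. So all mass $dt$ of category $d$ lies in the output tail, and the output is clear. ∎

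**Assembly.** Begin with a link of weight $1$ carrying $\{1\}$. Append the following stages, using each output link as the next input:

- $r$ repetitions of a ring followed by a turn $d\to1$;
- $m$ repetitions of a turn $1\to d$ followed by a turn $d\to1$.

The first tail $c$ and the last head each form an unreported observational stratum. Let $c'$ be the union of the switches in the $m$ turns $1\to d$, and leave their experimental tables unreported. Report everything else. The only cycles are those of the $r$ rings. The masses of $c$ and $c'$ are $1$ and $md^r$. Let the true model have cell tables $o^{\rm I}$.

Before the release, both solutions are feasible. Under $o^{\rm I}$, all of $c'$ is in category $(x,y')$, so $c'$-PNS $=0$. Under $o^{\rm II}$, all of $c'$ is in category $(x',y')$. Lemma 3.1 lets us set $Y_x=y$ there, giving $c'$-PNS $=1$.

The released table is $o_c=u_1$, which makes the first link clear. By the Claim, all of $c'$ is in category $(x,y')$. Hence $c'$-PNS $=0$.

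For the experimental version, delete the first tail and let $c$ be the first head, now an unreported experimental stratum on its own. Give its members outcome $y$ under every treatment, which agrees with $o^{\rm I}$. Both solutions remain feasible before the release. The released table excludes all marked categories from $c$, and the Claim applies as before. ∎

### A.5 Proof of Theorem 3.5

Let $U$ be the set of $m$ cells in the statement. Let $\mu_c$ be the revealed measure, which has mass $\varepsilon=P(c)$. For a measure $\nu$, write $o(\nu)$ for its cell tables. For reported $a$, also write

$$h_a(\nu)(\tilde x,\tilde y)=\nu(a,\ X\ne\tilde x,\ Y_{\tilde x}=\tilde y).$$

Take any model $\mu$ matching the original data, and put $o=o(\mu)$. It suffices to find a matching model $\mu'\ge\mu_c$ that differs from $\mu$ by at most $\beta md^r\varepsilon$ on every event within $U$.

**Nearby tables.** Subtract the contribution of $\mu_c$ from all cell sizes and reported tables. These residual data are feasible, since they come from the true model outside $c$. Let $\mathcal O$ be the set of residual solutions of Equation 1, each increased by $o(\mu_c)$.

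Fix $0\le g\le1$ supported on $U$, and let $V$ be the residual minimum. Take the dual solution from Lemma 3.2, whose spreads are at most $K=qmd^r$. Weak duality for the original data gives

$$\langle g,o\rangle\ge V+\int\Big[\lambda_e+\varphi_b(X,Y)-\sum_{\tilde x}\psi_a(\tilde x,Y_{\tilde x})\Big]\,d\mu_c .$$

An active category $s$ of $e$ gives $\lambda_e\ge-\varphi_b(s)$, and we have $0\le\psi_a\le K$. So the integrand is at least $-(n+1)K$. Since $\langle g,o(\mu_c)\rangle\le\varepsilon$,

$$\min_{o'\in\mathcal O}\langle g,o'-o\rangle\le\Delta:=(1+(n+1)K)\,\varepsilon .$$

By the minimax theorem, a single $o'\in\mathcal O$ satisfies $\langle g,o'-o\rangle\le\Delta$ for all such $g$. The positive part of $o'-o$ on $U$ therefore has mass at most $\Delta$. So does the negative part, because the cell sizes agree.

**A nearby model.** Put $o''=o'-o(\mu_c)$. Let $h''_a\ge0$ be the residual experimental table of $a$ minus $\sum_{e\subseteq a}o''_e$. Then

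$$o-o''=(o-o')+o(\mu_c),\qquad h_a(\mu)-h''_a=h_a(\mu_c)+\sum_{e\subseteq a}(o'_e-o_e).$$

Within $U$, the positive parts of these differences have total mass at most $\Delta+\varepsilon$ and $\Delta+(n-1)\varepsilon$, respectively.

Start with $\nu$ equal to $\mu$ restricted to $U$. For each violated coordinate of $o(\nu)\le o''$ or $h_a(\nu)\le h''_a$ in turn, delete the excess mass from the corresponding event. Deletion creates no new violation, so at most $2\Delta+n\varepsilon$ is deleted.

Now $o''-o(\nu)$ solves Equation 1 for the residual data minus the contribution of $\nu$, with slack $h''_a-h_a(\nu)\ge0$. Lemma 3.1 realizes it by a measure $\nu'$. Then $\mu'=\mu_c+\nu+\nu'$ matches the original data.

On $U$, the measures $\mu$ and $\mu'$ have equal mass and both dominate $\nu$. They therefore differ on any event within $U$ by at most $2\Delta+n\varepsilon\le\beta md^r\varepsilon$. ∎

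### A.6 Proof of Theorem 3.6

Use the observational version of Section A.4 without the last $m$ repetitions. The final link carries $\{1\}$ and has weight $t=d^r$. Replace its head by the cell $c'=(tu_d\mid tu_d)$, which forms a reported observational stratum on its own. Raise the capacity of category $d$ in this link to $t$, and lower that of $(x',y)$ accordingly. Both solutions remain feasible, and the cycle rank is still $r$.

The cell $c'$ uses all of the new capacity. The final tail therefore still contains no marked category other than $1$, and the proof of the Claim still determines it.

In this last experimental stratum, mass $t$ has $y_x$ and mass $t$ has $y'_x$. Everyone in $c'$ is in category $(x',y')$, so all three PoCs equal $P(y_x\mid c')$. Under $o^{\rm II}$, the tail contains all units with $y_x$, and the value is $0$. Under $o^{\rm I}$, it contains all units with $y'_x$, and the value is $1$. After the release, the tail must agree with $o^{\rm I}$. ∎

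### A.7 Proofs of the Corollaries

*Corollary 3.7.* Use the observational version of Section A.4 with $d=2$. The first link has mass $2$. A ring of weight $t$ and the following turn, including both output links, add $17t$. Each of the last $m$ repetitions adds $6\cdot2^r$. The total is less than $(17+6m)2^r$. Hence $P(c')>1/23$ and $P(c)=P(c')/(m2^r)<1/(m2^r)$.

Consider the mass of $(y_x,y'_{x'})$ in each reported experimental stratum. The capacities force it to be $0$ in a switch or a link carrying $\{1\}$, and $t$ in a link carrying $\{2\}$. In a converter it is at most $t$. This value is attained under $o^{\rm II}$, where the head contains all units with $y'_x$ and the tail is in category $(x',y')$.

Let $Z$ be the normalized sum of these maxima. Before the release, $o^{\rm II}$ permits PNS $=Z+P(c')$. Afterward $c'$ contributes nothing, so PNS $\le Z$. ∎

*Corollary 3.8.* With $c$ reported, the data generated by $o^{\rm I}$ and $o^{\rm II}$ differ in only two entries, each by $P(c)$. Their tight upper bounds are $0$ and $P(c')$. An affine function attaining the minimum at the first data set must therefore rise by at least $md^rP(c)$ at the second. One of its two relevant coefficients has absolute value at least $md^r/2$. ∎
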